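\documentclass[12pt,letterpaper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{thm}{Theorem}
\newtheorem{example}[thm]{Example}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\title{A Short Proof of the Axiomatic Characterization\\ of $k,p$-Approval Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section*{Abstract}
In $k,p$-approval voting, a voter who approves of $j$ candidates gives $j^{-1/p}$ points to each of them, and $k$ candidates with the most points form a winning committee. Nathan proved that, on profiles with non-negative real multiplicities, this is the only anonymous rule satisfying $k$-faithfulness, consistency, $p$-cancellation, and positive scaling. In this paper, we give a short, self-contained proof of that theorem for every $k$ and $p$. We compare each score with the $k$-th highest one, cast votes for the candidates above it and against the candidates below it, and evaluate one sum of profiles in two ways. The proof needs no lemmas, and it uses faithfulness only for ballots which approve of one candidate or of all but one.

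\section{Introduction}
Approval voting asks each voter for a set of acceptable candidates and gives a full point to every candidate in the set. Satisfaction approval voting (\cite{BK}) instead shares a single point among them. In \cite{Nathan}, Nathan places both rules in one family, $k,p$-approval voting, in which ballots are normalized in the $\mathcal{L}^p$-norm and a committee of size $k$ is elected.

The main axiomatic result of that work, \cite[Theorem 8]{Nathan}, characterizes each rule in the family by four axioms, on profiles where a ballot may be cast any non-negative real number of times. Its proof, which extends an argument of Al\'os-Ferrer \cite{AF}, splits the ballots into singletons one at a time, reassembles them into a nested chain of ballots, and then separates three cases according to where $k$ falls along the chain.

Here, we prove the same theorem without the splitting, the chain, or the three cases. A committee has maximum score exactly when it includes everyone above the $k$-th highest score and excludes everyone below it. Each of these conditions concerns one candidate $c$, and each is enforced by one ballot: $\{c\}$ for inclusion, and the complement of $\{c\}$ for exclusion. If we weight these ballots by the distance from $c$'s score to the cutoff, then the opposite ballots cancel both them and the original profile. The two profiles must therefore have the same winners.

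The paper is organized in the following way. Section 2 fixes the notation. Section 3 reviews earlier results, states the axioms, gives the proof, and records what else the proof shows. Section 4 concludes.

\section{Definitions and Notation}
We work in the model of \cite{Nathan}. Fix integers $1 \leq k \leq n$ and fix $p \in [1, \infty]$, with the convention $1/\infty = 0$.

\begin{definition}
We use the following objects:
\begin{itemize}
    \item $\cC$ is a set of $n$ \textbf{candidates};
    \item $\cO = \{K \subseteq \cC : |K| = k\}$ is the set of \textbf{committees};
    \item $\cI = \{b \subseteq \cC : b \neq \emptyset\}$ is the set of \textbf{ballots};
    \item a \textbf{profile} is a function $\pi : \cI \to \R_{\geq 0}$, and $\pi^b$ is the profile equal to $1$ at $b$ and $0$ elsewhere; and
    \item a \textbf{voting rule}, $\cF$, assigns a non-empty set $\cF(\pi) \subseteq \cO$ to each profile $\pi$.
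\end{itemize}
\end{definition}

Profiles are added and scaled pointwise. Since they do not record who cast which ballot, all voting rules are anonymous.

\begin{definition}
The \textbf{score} of a candidate $c$ and the \textbf{$k,p$-approval voting rule} are given by
$$s_p(c, \pi) = \sum_{b \in \cI \,:\, c \in b} \frac{\pi(b)}{|b|^{1/p}}
\qquad \text{and} \qquad
\cF_{k,p}(\pi) = \argmax_{K \in \cO} \sum_{c \in K} s_p(c, \pi),$$
where $\argmax$ denotes the set of all maximizers.
\end{definition}

Our proof is built out of two kinds of profile.

\begin{definition}
\label{def:for_against}
For $n \geq 2$ and $c \in \cC$, the \textbf{vote for $c$} and the \textbf{vote against $c$} are
$$f_c = \pi^{\{c\}} \qquad \text{and} \qquad a_c = (n-1)^{1/p} \cdot \pi^{\cC \setminus \{c\}}.$$
\end{definition}

Thus, $f_c$ gives one point to $c$ and none to anyone else, while $a_c$ gives no points to $c$ and one to everyone else.

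\section{Axiomatic Characterization}

\subsection{Prior Results}
For ordinary approval voting ($k = 1$, $p = \infty$, and integer profiles), Fishburn \cite{Fishburn} gave a characterization by faithfulness, consistency, cancellation, and neutrality. Al\'os-Ferrer \cite{AF} shortened the proof and removed neutrality. Brandl and Peters \cite{BP} gave a short proof of a related single-winner characterization, in which an axiom called disjoint equality takes the place of cancellation. Working with real profiles, \cite{Nathan} extends the argument of \cite{AF} to all $k$ and $p$, and the argument of \cite{BP} to all $p$ when $k = 1$.

Committee rules have also been characterized by other axioms. Lackner and Skowron \cite{LS} treat rules which rank committees. Dong and Lederer \cite{DL} use separating hyperplanes to characterize the class of approval rules which weight a ballot according to its size, a class which contains $\cF_{k,p}$ on integer profiles. Both assume neutrality and continuity. We do not use any of these results below.

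\subsection{The Axioms}

\begin{definition}[\cite{Nathan}]
A voting rule $\cF$ satisfies:
\begin{itemize}
    \item \textbf{$k$-faithfulness} if $\cF(\pi^b) = \{K \in \cO : |K \cap b| = \min(|b|, k)\}$ for every ballot $b$;
    \item \textbf{consistency} if $\cF(\pi + \pi') = \cF(\pi) \cap \cF(\pi')$ whenever this intersection is non-empty;
    \item \textbf{$p$-cancellation} if $\cF(\pi) = \cO$ whenever $s_p(c, \pi)$ is the same for all $c \in \cC$; and
    \item \textbf{positive scaling} if $\cF(\ell \pi) = \cF(\pi)$ for every profile $\pi$ and every real $\ell > 0$.
\end{itemize}
\end{definition}

\begin{remark}
By induction, consistency applies to any finite sum of profiles: if some committee wins in every summand, then the winners of the sum are exactly the committees which win in every summand.
\end{remark}

\subsection{Faithfulness, Consistency, Cancellation, and Positive Scaling}

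\begin{thm}[{\cite[Theorem 8]{Nathan}}]
\label{thm:main}
A voting rule $\cF$ on non-negative real profiles equals $\cF_{k,p}$ if and only if it satisfies $k$-faithfulness, consistency, $p$-cancellation, and positive scaling.
\end{thm}

\begin{proof}
($\Rightarrow$) The total score of a committee $K$ is linear in the profile. This gives positive scaling. It also gives consistency, because when two functions have a common maximizer, the maximizers of their sum are exactly their common maximizers. In $\pi^b$, the total is $|K \cap b| / |b|^{1/p}$, which gives $k$-faithfulness. If all candidates have the same score, then all committees have the same total, which gives $p$-cancellation.

($\Leftarrow$) We may assume $k < n$, since otherwise there is only one voting rule. Given $\pi$, list the candidates from highest to lowest score, breaking ties arbitrarily, and let $t$ be the score of the $k$-th. Put
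$$d_c = s_p(c, \pi) - t, \qquad H = \{c : d_c > 0\}, \qquad L = \{c : d_c < 0\}, \qquad D = \sum_{c \in H} d_c.$$
A committee $K$ has total score $kt + \sum_{c \in K} d_c \leq kt + D$, with equality exactly when it contains $H$ and avoids $L$. The first $k$ candidates do so, and hence
\begin{equation}
\label{eq:winners}
\cF_{k,p}(\pi) = \{K \in \cO : H \subseteq K \text{ and } K \cap L = \emptyset\} \neq \emptyset.
\end{equation}

Now, consider the two opposite profiles
$$\sigma = \sum_{c \in H} |d_c| f_c + \sum_{c \in L} |d_c| a_c
\qquad \text{and} \qquad
\bar{\sigma} = \sum_{c \in H} |d_c| a_c + \sum_{c \in L} |d_c| f_c.$$
In $\bar{\sigma} + \sigma$, every candidate has score $\sum_{c \in \cC} |d_c|$. In $\bar{\sigma}$, each candidate $x$ has score $D - d_x$, so in $\pi + \bar{\sigma}$ every candidate has score $t + D$. By $p$-cancellation, $\cF(\bar{\sigma} + \sigma) = \cF(\pi + \bar{\sigma}) = \cO$, and so consistency gives
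\begin{equation}
\label{eq:two_ways}
\cF(\pi) = \cF(\pi + \bar{\sigma} + \sigma) = \cF(\sigma).
\end{equation}

By $k$-faithfulness and positive scaling, a summand $|d_c| f_c$ of $\sigma$ elects exactly the committees which contain $c$, and a summand $|d_c| a_c$ elects exactly those which omit $c$. The committees elected by every summand thus form the non-empty set \eqref{eq:winners}. By consistency,\footnote{If there are no summands, then $\sigma = 0$, and $p$-cancellation gives $\cF(\sigma) = \cO$, which is again the set \eqref{eq:winners}.} $\cF(\sigma) = \cF_{k,p}(\pi)$, and \eqref{eq:two_ways} finishes the proof.
\end{proof}

\begin{example}
Take $n = 4$, $k = 2$, $p = 1$, and
$$\pi = 2\pi^{\{c_1\}} + 2\pi^{\{c_3\}} + 4\pi^{\{c_1, c_2\}} + 3\pi^{\{c_2, c_3, c_4\}}.$$
The cutoff is $t = 3$, and the profiles in the proof have the following scores.
\begin{center}
\begin{tabular}{l|c|c|c|c}
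    Profile & $c_1$ & $c_2$ & $c_3$ & $c_4$ \\
    \hline\hline
    $\pi$ & $4$ & $3$ & $3$ & $1$ \\
    $\bar{\sigma} = a_{c_1} + 2 f_{c_4}$ & $0$ & $1$ & $1$ & $3$ \\
    $\sigma = f_{c_1} + 2 a_{c_4}$ & $3$ & $2$ & $2$ & $0$
\end{tabular}
\end{center}
Adding the middle row to either of the others gives a complete tie, so $\pi$ and $\sigma$ have the same winners. Since $\sigma$ asks only that $c_1$ be in and $c_4$ be out, these are $\{c_1, c_2\}$ and $\{c_1, c_3\}$.
\end{example}

The device in \eqref{eq:two_ways}, adding a tied profile and regrouping, is not new. It appears in work on the Borda rule (\cite{Young}, \cite{HS}), and it is applied to one ballot at a time in \cite{AF} and \cite[Lemma 9]{Nathan}. The proof in \cite{BP} likewise evaluates one enlarged profile in two ways, for one pair of candidates at a time. The profiles $f_c$ and $a_c$ are special cases of the unit score ballot profiles of \cite{Nathan}, and \eqref{eq:winners} is the usual description of the $k$ largest entries of a vector.

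What we contribute is the choice of $\sigma$ and $\bar{\sigma}$, which we have not seen elsewhere. The proof in \cite{Nathan} builds a profile with exactly the scores of $\pi$, layer by layer. We match the scores only up to a common constant, which lets us measure them from $t$ and treat every candidate separately. The table below shows what this saves.

\begin{center}
\begin{tabular}{p{0.2\textwidth}|p{0.37\textwidth}|p{0.31\textwidth}}
    Task & Proof in \cite{Nathan} & Proof above \\
    \hline\hline
    Choose a new profile & nested unions of the classes of equal score & at most one ballot per candidate \\
    \hline
    Show it has the winners of $\pi$ & a splitting lemma, iterated over the ballots of both profiles & equation \eqref{eq:two_ways} \\
    \hline
    Find its winners & two inclusion rules for nested ballots, three cases, and a cut of the chain into two profiles & intersect the conditions $c \in K$ and $c \notin K$ \\
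    \hline
    Use faithfulness & on ballots of arbitrary size & on sizes $1$ and $n - 1$
\end{tabular}
\end{center}

\subsection{Weaker Faithfulness, Other Weights, and Integer Profiles}
The proof gives somewhat more than Theorem \ref{thm:main}. For a function $w : \cI \to \R_{>0}$, define scores, the rule $\cF_{k,w}$, and $w$-cancellation as before, with $w(b)$ in place of $|b|^{-1/p}$. This covers normalization by any norm. Call a rule \textbf{weakly faithful} if it satisfies the condition of $k$-faithfulness for the ballots of sizes $1$ and $n - 1$. There are at most $2n$ such ballots, out of $2^n - 1$.

\begin{corollary}
\label{cor:weights}
Let $k < n$ and $w : \cI \to \R_{>0}$.
\begin{enumerate}
    \item On non-negative real profiles, $\cF_{k,w}$ is the only rule satisfying weak faithfulness, consistency, $w$-cancellation, and positive scaling.
    \item If $w$ takes rational values, then, on non-negative integer profiles, $\cF_{k,w}$ is the only rule satisfying weak faithfulness, consistency, and $w$-cancellation.
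\end{enumerate}
\end{corollary}

\begin{proof}
Set $f_c = \pi^{\{c\}} / w(\{c\})$ and $a_c = \pi^{\cC \setminus \{c\}} / w(\cC \setminus \{c\})$. These award the same points as in Definition \ref{def:for_against}. So the proof of Theorem \ref{thm:main} applies unchanged, and it invokes faithfulness only for $\{c\}$ and $\cC \setminus \{c\}$. This proves the first part.

In the second part, $\cF_{k,w}$ satisfies the axioms as before. Conversely, let $\cF$ satisfy them and let $\pi$ be an integer profile. Consistency implies positive scaling by positive integers. The summands of $\sigma$ and $\bar{\sigma}$ are rational, and replacing $\pi$ by $N\pi$ multiplies each by $N$ without changing $\cF(\pi)$ or $\cF_{k,w}(\pi)$. Taking $N$ to be a common denominator, we may assume that every summand is a positive integer multiple of some $\pi^b$. The proof then uses only integer profiles and integer scalings.
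\end{proof}

The second part covers $p = 1$ and $p = \infty$, and so it includes the theorem of \cite{AF}. Its assumption on $w$ cannot simply be dropped.

\begin{example}
Take $n = 3$, $k = 1$, and $p = 2$. In an integer profile, $c$ has score $u_c + v_c / \sqrt{2} + \pi(\cC) / \sqrt{3}$, where $u_c$ and $v_c$ count the votes of sizes one and two which contain $c$. Since $\sqrt{2}$ is irrational, two candidates with equal scores have equal values of $u_c$ and of $v_c$, and so equally many approvals. Thus, on integer profiles, the faithful and consistent rule $\cF_{1,\infty}$ also satisfies $2$-cancellation. It differs from $\cF_{1,2}$ at $\pi^{\{c_1\}} + \pi^{\{c_2, c_3\}}$.
\end{example}

\section{Conclusion}
We have derived the characterization of $k,p$-approval voting on real profiles from a single pair of opposite profiles. The argument also shows what each axiom is for. Cancellation and consistency allow any election to be exchanged for votes for the candidates above the cutoff and votes against those below it. Faithfulness and positive scaling say what each of these votes elects. Since the votes never conflict, consistency then determines the winners, including all ties.

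\end{document}
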